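\documentclass[leqno,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Ass}[Thm]{Assumption}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\1}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{\Large\bf Portfolio optimization with a noisy signal on the default barrier:\\ the effective short-selling constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an insider who receives an imperfect signal on the barrier that triggers the default of a counterparty. She maximizes a power utility with exponent $0<p<1$ in a Brownian market satisfying Jacod's equivalence hypothesis, and her short position is limited by $\delta\in[0,\infty]$. For an exactly known barrier and finite $\delta$, Hillairet and Jiao characterized the value by a backward equation. We extend this characterization to every conditional law of the barrier for which the value is finite, and we obtain a unique optimal strategy.

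Our main result concerns precise signals. It requires continuity and boundedness conditions on the coefficients, and a positive probability of default before maturity. The value is then asymptotically that of a perfectly informed insider who keeps the same solvency constraint, and whose gain at default is computed with an effective limit $\bar\delta\le\delta$. This limit is given by a deterministic control problem, and the approximation is uniform in $\delta$ and in the shape of the noise. For additive noise of size $\varepsilon$ whose density is in $L^{2/(2-p)}$ and is compactly supported or everywhere positive, we deduce exact asymptotics, with a transition at $\delta\approx\varepsilon^{-1/2}$. Gaussian noise, however small, can cost the insider a fixed fraction of her value.
\end{abstract}

\section{Introduction}

Private information is commonly valued by comparing the expected utilities that can be reached with and without it, as in Amendinger, Becherer and Schweizer \cite{ABS}. In credit risk, the information concerns a date. If an asset falls when a counterparty defaults, an agent who knows the date can sell short at that instant and bears no market risk. An agent who knows it only approximately must hold her position over a window of time, and the volatility of the asset restrains her. Her gain is thus limited both by regulation and by the precision of her information. We determine how the two limits combine.

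Two works serve as benchmarks. Jiao and Pham \cite{JP} treat an investor for whom the default time has a conditional density. Hillairet and Jiao \cite{HJ} model the default as the passage of an increasing process $\Lambda=\int\lambda\,dt$ through a random barrier $L$, and treat an insider who knows $L$. Her value is infinite if short sales are free \cite[Proposition 3.3]{HJ}. Under a finite limit $\delta$, and for the utility $x^p/p$ with $0<p<1$, their main theorem identifies the value with the smallest solution of a backward stochastic differential equation (BSDE), and they construct a maximizing sequence of strategies \cite[Theorem 4.10, Proposition 4.12]{HJ}. The default enters their equation through the factor $(1+\gamma\delta)^p$, where $\gamma$ is the relative loss of the asset.

Here the insider observes a signal on $L$ and is left with an arbitrary conditional law $\nu$. As in the theorem just quoted, we work conditionally on what she has observed. We first solve her problem for every $\nu$ and every $\delta\in[0,\infty]$ for which the value is finite (Theorem \ref{thm:bsde}). The coefficients need not be bounded. The BSDE has a unique solution in a natural class, and the supremum is attained, also in the case of \cite{HJ}.

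The main result is Theorem \ref{thm:main}, which holds under the regularity conditions of Assumption \ref{ass:reg}. When $\nu$ concentrates near a level $l$ that can be crossed before maturity, the problem reduces to that of \cite{HJ}, with $(1+\gamma\delta)^p$ replaced by
\[
(1+\gamma\bar\delta)^p=\sup_{0\le u(\cdot)\le\delta}\int(1+\gamma u(x))^p
\exp\Big(-\frac{p(1-p)\sigma^2}{2\lambda}\int_0^xu(y)^2dy\Big)\nu(dx).
\]
The volatility $\sigma$ and the coefficients $\gamma,\lambda$ are taken at the time when $\Lambda$ reaches $l$. The only other change is that long positions must keep the insider solvent whenever default is possible. The error bound is uniform in $\delta$ and in the shape of $\nu$, so it applies even when the value diverges. For the additive noises of size $\varepsilon$ in Theorem \ref{thm:noise}, we obtain the exact leading term of the value. It is of order $\delta^p$ for $1\ll\delta\ll\varepsilon^{-1/2}$, and of order $\varepsilon^{-p/2}$ for larger $\delta$. For uniform noise, the transition has a closed form.

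The first of these results is close to existing theory. Nutz \cite{N} derives the Bellman equation and its minimality property in general constrained semimartingale models, assuming that an optimal strategy exists. Our equation is of that type, written in the Brownian filtration, and we prove existence along the way. The separation at the default time and the dynamic programming method come from \cite{JP,HJ}, and one convexity argument comes from Kramkov and Schachermayer \cite{KS}. Default times with bounded support or without a density are studied in \cite{JMPR,ALR,SDD}, and noisy barriers are used for pricing in \cite{HJ2}. In Ernst and Rogers \cite{ER} (see also \cite{EM}), an insider knows either the exact time of a jump or a noisy version of its size. In \cite{BK,ADK}, a signal arrives at the instant of the jump. To our knowledge, the joint asymptotics in timing precision and position limit have not been obtained before.

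Section 2 describes the default and the signal. Section 3 sets up the investment problem, reduces it to the period before default, and studies the deterministic control problem. Section 4 contains the BSDE, the main theorem and the asymptotics. Section 5 treats uniform and Gaussian noise.

\section{Default model and noisy information}

Fix a horizon $T$ and a complete probability space $(\Omega,\mathfrak A,\PP)$ carrying a one-dimensional Brownian motion $W$, with augmented filtration $\mathbb F=(\F_t)$. Predictability and stopping times refer to $\mathbb F$. In this filtration every optional process is predictable.

\medskip\noindent$\bullet$ {\it The default time}

Let $\lambda>0$ be predictable, with $\Lambda_t=\int_0^t\lambda_sds$ finite. For $x>0$ put
\[
\tau_x=\inf\{t\in[0,T]:\Lambda_t\ge x\},\qquad\inf\emptyset=\infty.
\]
The counterparty defaults at $\tau=\tau_L$, where $L$ is a positive random variable. We keep the hypothesis of Jacod \cite{Jac} in the form used in \cite{HJ}.

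\begin{Ass}\label{ass:jacod}
One has $\PP(L\in dx\mid\F_T)=D(x)\PP(L\in dx)$, where $D$ is strictly positive and $\F_T\otimes\mathcal B(]0,\infty[)$-measurable, and $\E[D(x)]=1$ for all $x$.
\end{Ass}

\noindent$\bullet$ {\it The insider's signal}

At time $0$ the insider observes a random variable $G$ which is conditionally independent of $\F_T$ given $L$. Examples are $L$ itself, a rounded value of $L$, and $L$ plus an independent noise. She then observes $W$ and the default, which reveals $L=\Lambda_\tau$.

Let $\nu$ be the conditional law of $L$ given the observed value of $G$. By conditional independence, the conditional law of $(\omega,L)$ on $\F_T\otimes\mathcal B(]0,\infty[)$ is
\begin{equation}\label{law}
D(\omega,x)\,\PP(d\omega)\,\nu(dx).
\end{equation}
From now on $\nu$ is any probability measure on $]0,\infty[$. Exact information corresponds to the Dirac mass $\e_l$ at a level $l$. We write $\nu=h(x)dx+\nu^\perp$ for the Lebesgue decomposition, where $\nu^\perp$ is carried by a Lebesgue-null Borel set $N$ and $h=0$ on $N$.

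\section{The investment problem of the insider}

Throughout, $0<p<1$, $U(x)=x^p/p$ and
\[
\kappa=\frac{p(1-p)}2,\qquad q=\frac2{2-p}.
\]
By homogeneity we take the initial wealth equal to $1$.

\subsection{Strategies and wealth}

The market is that of \cite{HJ}. The bond equals $1$. The risky asset has return $\mu_tdt+\sigma_tdW_t$ before default, loses the fraction $\gamma_\tau\in\,]0,1[$ at default, and has return $\mu^1_t(\tau)dt+\sigma^1_t(\tau)dW_t$ afterwards. The coefficients are predictable, jointly measurable with their parameter, and $\sigma,\sigma^1>0$. With $\theta=\mu/\sigma$ and $\theta^1=\mu^1/\sigma^1$, we assume that for every $x$
\[
\int_0^T(\theta_t^2+\sigma_t^2)dt+\int_{\tau_x\wedge T}^T\big(\theta^1_t(\tau_x)^2+\sigma^1_t(\tau_x)^2\big)dt<\infty\quad\text{a.s.}
\]
We write $Z^0=\mathcal E(-\int\theta\,dW)$, where $\mathcal E$ is the stochastic exponential.

Following the decomposition of predictable processes in an enlarged filtration \cite{Jeu}, a strategy is a pair of proportions of wealth. The predictable process $\pi$ is used up to and including $\tau$. The jointly measurable family of predictable processes $\pi^1(x)$ is used after default when $L=x$, and is only required to make $\pi^1(x)\sigma^1(\tau_x)$ square integrable in time. For $\delta\in[0,\infty]$, let $\A=\A(\nu,\delta)$ be the set of real predictable $\pi\ge-\delta$ such that, for $\PP\otimes\nu$-almost every $(\omega,x)$,
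\begin{equation}\label{adm}
\int_0^{\tau_x\wedge T}\pi_t^2\sigma_t^2dt<\infty,\qquad\pi_{\tau_x}\gamma_{\tau_x}<1\ \text{ if }\tau_x\le T.
\end{equation}
We refer to the second condition as the solvency constraint.

Let $\bar x\le\infty$ be the supremum of the support of $\nu$. If $\bar x$ is an atom of $\nu$, put $x_n=\bar x$. Otherwise let $x_n\in\,]0,\bar x[$ increase to $\bar x$. Set
\[
\zeta=\tau_{\bar x}\wedge T,\qquad\zeta_n=\tau_{x_n}\wedge T,\qquad\Sigma=\bigcup_n\,[0,\zeta_n].
\]
The random interval $\Sigma$ consists of the times at which $\pi$ may be in use. The first condition in \eqref{adm} says that $\int_0^{\zeta_n}\pi^2\sigma^2dt<\infty$ a.s.\ for all $n$. The wealth in the absence of default is
\[
X^\pi=\mathcal E\Big(\int\pi(\mu\,dt+\sigma\,dW)\Big)\ \text{ on }\Sigma,
\]
and we put $X^\pi=0$ outside $\Sigma$. When $L=x$, the wealth at $\tau_x\wedge T$, jump included, is
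\[
\bar X^\pi(x)=\1_{\tau_x>T}X^\pi_T+\1_{\tau_x\le T}X^\pi_{\tau_x}(1-\pi_{\tau_x}\gamma_{\tau_x}).
\]
Denote the terminal wealth by $X_T^{\pi,\pi^1}(x)$. In view of \eqref{law}, the insider's value is
\[
V(\nu,\delta)=\sup_{\pi,\pi^1}\int\E\big[D(x)U\big(X_T^{\pi,\pi^1}(x)\big)\big]\nu(dx).
\]
For $\nu=\e_l$ and $\delta<\infty$, this is the value $V_0^\delta(l)$ of \cite{HJ}.

\subsection{Reduction to the period before default}

On $\{\tau_x\le T\}$ define
\[
Z(x)=\mathcal E\Big(-\int_{\tau_x}^\cdot\theta^1(\tau_x)dW\Big)_T,\qquad
K(x)=\E\big[D(x)^{\frac1{1-p}}Z(x)^{-\frac p{1-p}}\bigm|\F_{\tau_x}\big]^{1-p}.
\]
We assume throughout that $K(x)<\infty$ a.s., which means that the after-default problem is finite. Optional projections, stochastic integrals and brackets that depend on a parameter have jointly measurable versions \cite{SY}. Evaluating such a version at the parameter $\Lambda_t$, we get a predictable process $K$ with values in $]0,\infty[$ such that $K_{\tau_x}=K(x)$ a.s.\ on $\{\tau_x\le T\}$. For a measure $\nu'\le\nu$ put
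\[
\chi(x)=\1_{\tau_x>T}D(x)+\1_{\tau_x\le T}K_{\tau_x},\qquad
R^\pi(\nu')=\int\chi(x)\bar X^\pi(x)^p\,\nu'(dx),\qquad R^\pi=R^\pi(\nu).
\]
The next statement is the complete-market computation of \cite{JP,HJ}.

\begin{Pro}\label{pro:red}
One has $V(\nu,\delta)=v(\nu,\delta)/p$, where
\begin{equation}\label{v}
v(\nu,\delta)=\sup_{\pi\in\A(\nu,\delta)}\E[R^\pi].
\end{equation}
Every maximizer in \eqref{v} extends to an optimal pair $(\pi,\pi^1)$.
\end{Pro}

\begin{proof}
Work on $\{\tau_x\le T\}$, and let $J$ be the growth factor of wealth after default. Deflated wealth is a positive local martingale, so $\E[Z(x)J\mid\F_{\tau_x}]\le1$. H\"older's inequality gives $\E[D(x)J^p\mid\F_{\tau_x}]\le K(x)$. Both inequalities are equalities for $J=(D(x)/(Z(x)K(x)))^{1/(1-p)}$. By martingale representation this positive variable is generated by a strategy $\pi^1(x)$. It is jointly measurable by \cite{SY} and does not depend on $\pi$. It remains to integrate in $x$.
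\end{proof}

\subsection{The cost of holding a short position}

For a finite measure $\nu'$ on $]0,\infty[$ and $g,a>0$, define
\begin{equation}\label{Phi}
\Phi(\nu',\delta;g,a)=\sup_u\mathcal J(u),\qquad
\mathcal J(u)=\int(1+gu(x))^p\exp\Big(-\kappa a\int_0^xu^2\Big)\nu'(dx).
\end{equation}
The supremum is over real Borel functions with $0\le u\le\delta$. By Fatou's lemma, bounded functions suffice. We abbreviate $\Phi(\nu',\delta)=\Phi(\nu',\delta;1,1)$ and write $|\nu'|$ for the total mass. Clearly $\Phi$ is increasing and subadditive in $\nu'$, increasing in $g$, decreasing in $a$, and
\[
|\nu'|\le\Phi(\nu',\delta;g,a)\le(1+g\delta)^p|\nu'|,\qquad\Phi(\e_l,\delta;g,a)=(1+g\delta)^p.
\]

\begin{Lem}\label{lem:Phi}
\begin{enumerate}
\item For $s\ge1$, both $\Phi(\nu',\delta;sg,a)$ and $\Phi(\nu',\delta;g,a/s^2)$ are at most $s^p\Phi(\nu',\delta;g,a)$.
\item If $\Phi=\Phi(\nu',\delta;g,a)$ is finite and $0<\eta<1/2$, there is a bounded control $u$ with $\kappa a\int u^2\le\log(1/\eta)$ and $\mathcal J(u)\ge(1-2\eta)\Phi$.
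\end{enumerate}
\end{Lem}

\begin{proof}
1. Use $1+sgu\le s(1+gu)$. For the second bound, also replace $u$ by $u/s$.

2. Take a bounded $u$ with $\mathcal J(u)\ge(1-\eta)\Phi$. If it violates the integral bound, choose $y$ with $\kappa a\int_0^yu^2=\log(1/\eta)$. Then
\[
\mathcal J(u)\le\mathcal J(u\1_{]0,y]})+\eta\,\mathcal J(u\1_{]y,\infty[})\le\mathcal J(u\1_{]0,y]})+\eta\Phi,
\]
so $u\1_{]0,y]}$ has both properties.
\end{proof}

For large positions the $1$ in $1+gu$ is negligible. For a function $\varphi\ge0$ on $\R$ and $k\in\,]0,\infty]$, let
\[
\Psi(\varphi,k;a)=\sup_{0\le u\le k}\int_\R u(x)^p\exp\Big(-\kappa a\int_{-\infty}^xu^2\Big)\varphi(x)dx .
\]
If $\nu=h\,dx$ and $\delta>0$, the inequalities $y^p\le(1+y)^p\le1+y^p$ give
\begin{equation}\label{PhiPsi}
0\le\Phi(\nu,\delta;g,a)-g^p\Psi(h,\delta;a)\le1
\end{equation}
whenever one of the two terms is finite.

\begin{Lem}\label{lem:Psi}
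Let $\varphi,\tilde\varphi\in L^q(\R)$ be nonnegative. Then $k\mapsto\Psi(\varphi,k;a)$ is continuous on $]0,\infty]$, and
\[
\Psi(\varphi,\infty;a)=\frac{\|\varphi\|_q}{((1-p)a)^{p/2}},\qquad
|\Psi(\varphi,k;a)-\Psi(\tilde\varphi,k;a)|\le\frac{\|\varphi-\tilde\varphi\|_q}{((1-p)a)^{p/2}}.
\]
\end{Lem}

\begin{proof}
Put $\psi(x)=\exp(-(1-p)a\int_{-\infty}^xu^2)$. The integral to be maximized equals
\[
((1-p)a)^{-p/2}\int_{\{\psi>0\}}(-\psi')^{p/2}\varphi\,dx.
\]
Since $\int_{\{\psi>0\}}(-\psi')\le1$ and $q$ is conjugate to $2/p$, the last integral is at most $\|\varphi\|_q$. For $\varphi\ne0$, equality holds when $\psi(x)=\|\varphi\|_q^{-q}\int_x^\infty\varphi^q$. The Lipschitz bound follows by monotonicity and subadditivity in $\varphi$. Replacing $u$ by $u/s$ gives $\Psi(\varphi,k;a)\le\Psi(\varphi,sk;a)\le s^p\Psi(\varphi,k;a)$ for $s\ge1$, hence continuity at finite $k$. At $k=\infty$, truncate $u$ and use Fatou's lemma.
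\end{proof}

\section{Solving the before-default problem}

\subsection{The optimization for an arbitrary signal}

Fix $\nu$ and $\delta$, and write $v=v(\nu,\delta)$. Put
\[
\xi=\int_{]\Lambda_T,\infty[}D(x)\nu(dx),\qquad B_t=\int_{]0,\Lambda_t]}K_{\tau_x}\nu(dx),\qquad
\Pi^\pi_t=\int_{]0,t]}(X^\pi_s)^p(1-\pi_s\gamma_s)^pdB_s,
\]
so that $R^\pi=\xi(X_T^\pi)^p+\Pi^\pi_T$. We have $dB=b\,dt+dB^\perp$, where $b_t=K_t\lambda_th(\Lambda_t)$ and $B^\perp$ is built from $\nu^\perp$. The measure $dB^\perp$ is carried by the predictable set $\mathcal N=\{\Lambda\in N\}$. This set is Lebesgue-null in time, because $\int\1_N(\Lambda_t)\lambda_tdt=0$.

We start with an integrability property, proved by the disjoint-sets argument of \cite{KS}.

\begin{Lem}\label{lem:ui}
If $v<\infty$, the measure $\mathfrak m=\chi\cdot(\PP\otimes\nu)$ is finite and $\{(\bar X^\pi)^p:\pi\in\A\}$ is uniformly $\mathfrak m$-integrable. Consequently $\{R^\pi:\pi\in\A\}$ is uniformly $\PP$-integrable.
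\end{Lem}

\begin{proof}
The mass of $\mathfrak m$ is $\E[R^0]\le v$, and the family is bounded by $v$ in $L^1(\mathfrak m)$. If it is not uniformly integrable, there are $c>0$, strategies $\pi^i\in\A$ and disjoint sets $E_i$ with $\int_{E_i}(\bar X^{\pi^i})^pd\mathfrak m\ge c$. The strategy equal to $\sum_{i\le n}X^{\pi^i}\pi^i/\sum_{i\le n}X^{\pi^i}$ on $\Sigma$ is admissible, and its variable $\bar X$ is the average of the $\bar X^{\pi^i}$. Hence $v\ge cn^{1-p}$ for all $n$, a contradiction. The last claim follows because $\mathfrak m(E\times\,]0,\infty[)\to0$ as $\PP(E)\to0$.
\end{proof}

\begin{Lem}\label{lem:dp}
Suppose $v<\infty$. There is a c\`adl\`ag adapted process $Y\ge0$, with $Y_0=v$ and $Y_\zeta=\xi$, such that for all $\pi\in\A$ and all stopping times $\rho\le T$,
\begin{equation}\label{dp}
\Xi^\pi_\rho:=(X^\pi_\rho)^pY_\rho+\Pi^\pi_\rho
=\esssup\big\{\E[R^{\pi'}\mid\F_\rho]:\pi'\in\A,\ \pi'=\pi\text{ on }[0,\rho]\big\}.
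\end{equation}
Each $\Xi^\pi$ is a supermartingale of class (D). Moreover $\inf_{t<\zeta_n}Y_t>0$ a.s.\ for every $n$, and $Y_{\zeta-}=0$ a.s.\ on $\{\zeta\notin\Sigma\}$.
\end{Lem}

\begin{proof}
Let $Y(\rho)$ be the essential supremum of $\E[R^\pi-B_\rho\mid\F_\rho]$ over the $\pi\in\A$ that vanish on $[0,\rho]$. Then $Y(0)=v$ and $Y(\zeta)=\xi$. The class $\A$ is stable under switching from one strategy to another at $\rho$ on an $\F_\rho$-measurable event. Since wealth is multiplicative, \eqref{dp} holds for $Y(\rho)$, and the family on its right is directed upwards. The supermartingale inequality between stopping times follows, and so does $\E[Y(\rho)]=\sup\E[R^\pi-B_\rho]$.

Let $\rho_j\downarrow\rho$. Fatou's lemma applied to the strategies $\pi\1_{]\rho_j,T]}$ gives $\liminf\E[Y(\rho_j)]\ge\E[Y(\rho)]$. Thus $Y(\rho)+B_\rho$ is a supermartingale system which is right-continuous in expectation. Such a system is aggregated by a c\`adl\`ag supermartingale \cite{DL,EK}, and this defines $Y$. Each $\Xi^\pi_\rho$ is an increasing limit of conditional expectations of variables $R^{\pi'}$, so Lemma \ref{lem:ui} gives the class (D) property.

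Taking $\pi=0$, we see that $Y_t\ge\E[\int_{[x_n,\infty[}\chi\,d\nu\mid\F_t]$ for $t<\zeta_n$. This martingale has a strictly positive terminal value, hence a strictly positive infimum.

Finally, the event $\{\zeta\notin\Sigma\}$ can occur only if $\bar x$ is finite and is not an atom. It is then $\{\Lambda_T\ge\bar x\}$, on which $\zeta_n<\zeta$ and $\zeta_n\uparrow\zeta$. By Lemma \ref{lem:ui},
\[
\E[Y_{\zeta_n}\1_{\Lambda_T\ge x_n}]\le\sup_{\pi\in\A}\int\1_{x>x_n}(\bar X^\pi)^pd\mathfrak m\longrightarrow0,
\]
and we conclude by Fatou's lemma.
\end{proof}

Let $\mathcal C_t$ be the set of real $\pi\ge-\delta$ which satisfy $\pi\gamma_t<1$ if $b_t>0$. Define
\[
H_t(\pi,y,z)=p\pi(\mu_ty+\sigma_tz)-\kappa\sigma_t^2\pi^2y+b_t(1-\pi\gamma_t)^p,\qquad
f_t(y,z)=\sup_{\pi\in\mathcal C_t}H_t(\pi,y,z),
\]
where the last term of $H$ is absent if $b_t=0$. Note that $f_t\ge b_t\ge0$. For $y>0$ the function $H_t$ is strongly concave in $\pi$, and if $b_t>0$ its derivative tends to $-\infty$ at $1/\gamma_t$. It therefore has a unique maximizer $\pi^*_t(y,z)\in\mathcal C_t$, which depends measurably on the data, and
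\begin{equation}\label{conc}
f_t(y,z)-H_t(\pi,y,z)\ge\kappa\sigma_t^2y\,(\pi-\pi^*_t(y,z))^2,\qquad\pi\in\mathcal C_t.
\end{equation}
Consider the BSDE
\begin{equation}\label{bsde}
Y_t=\xi+\int_t^\zeta f_s(Y_s,\phi_s)ds+\int_{]t,\zeta]}(1+\delta\gamma_s)^pdB^\perp_s-\int_t^\zeta\phi_sdW_s,\qquad t\in[0,\zeta].
\end{equation}
A solution is a nonnegative c\`adl\`ag adapted $Y$ with a predictable $\phi$, such that $\int_0^\zeta\phi^2dt$ and the two increasing terms are a.s.\ finite and \eqref{bsde} holds. For $\delta=\infty$ this requires $B^\perp=0$, and the corresponding term is zero. The \emph{feedback} of a pair $(Y,\phi)$ is the predictable process equal to $\pi_t^*(Y_t,\phi_t)$ on $\{Y>0\}\setminus\mathcal N$, to $-\delta$ on $\mathcal N$ if $\delta<\infty$, and to $0$ in all other cases.

\begin{Thm}\label{thm:bsde}
In the setting of Sections 2 and 3, let $\nu$ be any probability measure on $]0,\infty[$ and let $\delta\in[0,\infty]$. Then $v(\nu,\delta)<\infty$ if and only if \eqref{bsde} has a solution. In that case:
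\begin{enumerate}
\item The process $Y$ of Lemma \ref{lem:dp} is the smallest solution. It is the only solution for which $(X^\pi)^pY$ is of class (D) for every $\pi\in\A$.
\item Its feedback $\hat\pi$ belongs to $\A$ and is optimal. Every optimal strategy equals $\hat\pi$ almost everywhere on $\Sigma$ for $(dt+dB^\perp)\,d\PP$.
\end{enumerate}
\end{Thm}

\begin{Rem}
For $\nu=\e_l$ and $\delta<\infty$ we have $b=0$ and $B^\perp_t=K_{\tau_l}\1_{t\ge\tau_l}$. We recover \cite[Theorem 4.10]{HJ}, except for a factor $1/p$ printed there in the default term, which has to be dropped under the normalization $V=Y_0U(X_0)$. The optimal strategy takes the value $-\delta$ at the instant $\tau_l$. In \cite{HJ} it is regarded as non-predictable and is approximated. It is in fact predictable, since the graph of $\tau_l$ is a level set of the continuous process $\Lambda$. A separate position at a known jump time is also used in \cite{ER,EM}.
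\end{Rem}

\begin{proof}[Proof of Theorem \ref{thm:bsde}]
If $dY'=\phi'dW-dA'$ with $A'$ increasing, and $X=X^\pi$ with $\pi\in\A$, It\^o's formula gives on each $[0,\zeta_n]$
\begin{equation}\label{ito}
d(X^pY'+\Pi^\pi)=X^p\big\{(\phi'+p\pi\sigma Y')dW+H(\pi,Y',\phi')dt+(1-\pi\gamma)^pdB^\perp-dA'\big\}.
\end{equation}
By \eqref{adm}, $\pi_t\in\mathcal C_t$ for $dt\,d\PP$-almost every $(t,\omega)$.

\emph{Step 1: every solution dominates the value.} Let $(Y',\phi')$ be a solution and $\pi\in\A$. The inequalities $H\le f$ and $\pi\ge-\delta$ show that $\Pi^\pi_{\zeta_n}$ is finite and that the finite variation part of \eqref{ito} is nonincreasing. So $X^pY'+\Pi^\pi$, stopped at $\zeta_n$, is a nonnegative supermartingale. The lower limit of its values at $\zeta_n$ is at least $R^\pi$. By Fatou's lemma,
\[
\E[R^\pi\mid\F_t]\le X_t^pY'_t+\Pi^\pi_t\quad\text{on }\{t\in\Sigma\}.
\]
Hence $v\le Y_0'<\infty$. Taking $\pi=0$ on $[0,t]$ gives $Y\le Y'$.

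\emph{Step 2: $Y$ is a supersolution.} Suppose $v<\infty$. Since $Y+B$ is a supermartingale, so is $Y$. The Doob--Meyer decomposition and martingale representation give $dY=\phi\,dW-dA$, with $A$ predictable and increasing. By Lemma \ref{lem:dp} and \eqref{ito}, for every $\pi\in\A$,
\[
dA\ge H(\pi,Y,\phi)dt+(1-\pi\gamma)^pdB^\perp\quad\text{on }\Sigma.
\]
Let $\hat\pi$ be the feedback of $(Y,\phi)$. Apply this inequality to the bounded admissible strategy equal to $\hat\pi\1_{|\hat\pi|\le j}$ outside $\mathcal N$ and to $-(\delta\wedge j)$ on $\mathcal N$. By monotone convergence as $j\to\infty$,
\[
dF:=dA-f(Y,\phi)dt-(1+\delta\gamma)^pdB^\perp\ge0\quad\text{on }\Sigma.
\]
In particular $\int_0^\zeta f\,dt<\infty$, and $B^\perp=0$ if $\delta=\infty$. Inequality \eqref{conc} with $\pi=0$ gives $\kappa\sigma^2Y\hat\pi^2\le f$. As $Y$ is bounded away from zero on $[0,\zeta_n[$, we obtain $\hat\pi\in\A$.

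\emph{Step 3: $F$ vanishes.} For $\pi\in\A$ put
\[
dF^\pi=dF+\big(f-H(\pi)\big)(Y,\phi)\,dt+\big((1+\delta\gamma)^p-(1-\pi\gamma)^p\big)dB^\perp.
\]
The three terms are nonnegative. Localize \eqref{ito} and use $\E[\Xi^\pi_\rho]\ge\E[R^\pi]$. This gives
\begin{equation}\label{gap}
\E\int_\Sigma(X^\pi)^pdF^\pi\le v-\E[R^\pi].
\end{equation}
Let $(\pi^j)$ be a maximizing sequence with wealth $X^j$, and write $\hat X=X^{\hat\pi}$. Fix $n$, and let $\rho_j$ be the minimum of $\zeta_n$ and the first time at which $|\log(X^j/\hat X)|=1$. On $[0,\rho_j[$, the process $(X^j)^pY$ is bounded below by a positive random variable that does not depend on $j$. Thus \eqref{conc} and \eqref{gap} imply that $\int_0^{\rho_j}(d^j)^2dt\to0$ in probability, where $d^j=(\pi^j-\hat\pi)\sigma$. Since
\[
\log(X^j/\hat X)=\int d^jdW+\int d^j(\theta-\hat\pi\sigma)dt-\frac12\int(d^j)^2dt,
\]
the supremum of $|\log(X^j/\hat X)|$ over $[0,\rho_j]$ tends to $0$ in probability. Hence $\PP(\rho_j=\zeta_n)\to1$. On this event,
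\[
e^{-p}F_{\zeta_n}\min_{[0,\zeta_n]}\hat X^p\le\int_\Sigma(X^j)^pdF.
\]
The right side tends to $0$ in $L^1$ by \eqref{gap}, so $F=0$ on $\Sigma$. If $\zeta\notin\Sigma$, then $Y_{\zeta-}=0=\xi=Y_\zeta$ and $B$ does not jump at $\zeta$. So $(Y,\phi)$ solves \eqref{bsde}. It is the smallest solution by Step 1, and it has the class (D) property by Lemma \ref{lem:dp}.

\emph{Step 4: uniqueness and optimality.} Let $(Y',\phi')$ be a solution with the class (D) property, with feedback $\pi'$ and associated wealth $X'$. Since $Y'\ge Y$, the argument at the end of Step 2 shows that $\pi'\in\A$. By \eqref{ito}, the process $\Xi'=(X')^pY'+\Pi^{\pi'}$ is a local martingale on each $[0,\zeta_n]$. It is of class (D), because $\E[\Pi_T^{\pi'}]\le v$.

We claim that $\Xi'_{\zeta_n}\to R^{\pi'}$ a.s. If $\zeta\in\Sigma$, then $\zeta_n=\zeta$ for large $n$. Otherwise $Y'_{\zeta_n}\to0$ by \eqref{bsde}, while $\sup_\Sigma X'<\infty$ by the maximal inequality for the nonnegative local martingale $Z^0X'$. This proves the claim.

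It follows that $\Xi'_t=\E[R^{\pi'}\mid\F_t]\le\Xi_t^{\pi'}$ on $\{t\in\Sigma\}$. Thus $Y'\le Y$, so $Y'=Y$, and $\E[R^{\pi'}]=v$. Finally, if $\pi$ is optimal, \eqref{gap} forces $F^\pi=0$. Together with \eqref{conc}, this gives the uniqueness of the strategy.
\end{proof}

\subsection{The effective short-selling constraint}

We now compare a precise signal with exact information. Put
\[
a_t=\sigma_t^2/\lambda_t.
\]
This is the variance of the return per unit increase of $\Lambda$. Fix $l>0$ and an interval $I\subset\,]0,\infty[$ containing $l$ in its interior. The choice $I=\,]0,\infty[$ is allowed.

\begin{Ass}\label{ass:reg}
\begin{enumerate}
\item The variable $\int_0^T\theta_t^2dt$ is bounded, and $a\ge\underline a$ for a constant $\underline a>0$.
\item Almost surely, $\gamma$, $a$ and $K$ are continuous on $]0,T]$, $D$ is continuous on $I$, and $\Lambda_T\ne l$.
\item There are $m>1/(1-p)$ and $\bar\chi\in L^m(\PP)$ such that $\chi(x)\le\bar\chi$ for all $x\in I$.
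\end{enumerate}
\end{Ass}

The coefficients may be random, and $L$ may depend on the market. For a random variable $Q\ge0$ and a Borel set $O\subset\,]0,\infty[$, define
\begin{equation}\label{w}
w(Q;O,\delta)=\sup_\pi\E\big[Q\,(X^\pi_{\tau_l\wedge T})^p\big].
\end{equation}
Here $\pi$ ranges over the predictable processes such that $\pi\ge-\delta$, $\int_0^T\pi^2\sigma^2dt<\infty$, and $\pi_t\gamma_t<1$ whenever $\Lambda_t\in O$. In \eqref{w}, $X^\pi$ denotes the stochastic exponential on the whole of $[0,T]$. Set
\[
Q(\nu',\delta)=\1_{\tau_l>T}D(l)|\nu'|+\1_{\tau_l\le T}K_{\tau_l}\Phi(\nu',\delta;\gamma_{\tau_l},a_{\tau_l}).
\]
The position at the single instant $\tau_l$ does not affect $X^\pi$. Hence, for finite $\delta$, the value of \cite{HJ} is
\[
v(\e_l,\delta)=w(Q(\e_l,\delta);\emptyset,\delta).
\]
For general $\nu$, define the \emph{effective limit} $\bar\delta\in[0,\delta]$ on $\{\tau_l\le T\}$ by
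\[
(1+\gamma_{\tau_l}\bar\delta)^p=\Phi(\nu,\delta;\gamma_{\tau_l},a_{\tau_l}).
\]
Then $Q(\nu,\delta)$ is the reward of a perfectly informed insider whose position at default is $-\bar\delta$.

Below, $C$ denotes constants that depend only on $p$ and on the bounds in Assumption \ref{ass:reg}. Lemma \ref{lem:Phi}, with $\gamma<1$ and $a\ge\underline a$, gives
\begin{equation}\label{Qbound}
Q(\nu',\delta)\le C\bar\chi\,\Phi(\nu',\delta).
\end{equation}
The next lemma shows that no strategy, however leveraged, draws a significant reward from an event of small probability.

\begin{Lem}\label{lem:mom}
Under Assumption \ref{ass:reg}, let $m'$ be conjugate to $m$. There is $\beta>1$ such that every strategy in $\A(\nu,\delta)$ or in \eqref{w} satisfies
\[
\big\|\sup_t(X_t^\pi)^p\big\|_{m'}\le C,\qquad\big\|\bar\chi\sup_t(X_t^\pi)^p\big\|_\beta\le C.
\]
If $\nu$ is carried by $I$, $\pi\in\A(\nu,\delta)$ and $\nu'\le\nu$, then $\|R^\pi(\nu')\|_\beta\le C\Phi(\nu',\delta)$.
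\end{Lem}

\begin{proof}
Since $m'<1/p$, we can choose $\alpha\in\,]m',1/p[$. Put $c=p(1-\alpha p)/4$, $\tilde M=\mathcal E(\alpha p\int\pi\sigma\,dW)$ and $M^*=\sup_t\tilde M_t^{1/\alpha}$. Using $p\pi\sigma\theta\le c\pi^2\sigma^2+p^2\theta^2/(4c)$, we get
\[
(X_t^\pi)^p=\tilde M_t^{1/\alpha}\exp\int_0^t(p\pi\sigma\theta-2c\pi^2\sigma^2)ds
\le CM^*\exp\Big(-c\int_0^t\pi^2\sigma^2ds\Big).
\]
The maximal inequality gives $\PP(M^*>y)\le y^{-\alpha}$. So $M^*$ is bounded in $L^s$ for each $s<\alpha$, uniformly in $\pi$. By H\"older's inequality, $\bar\chi M^*$ is bounded in $L^\beta$ for some $\beta>1$. This proves the first two estimates.

For the third, fix $\omega$. Let $u(x)$ be the negative part of $\pi_{\tau_x}$ if $\tau_x\in\Sigma$, and $0$ otherwise. The change of variable $y=\Lambda_t$ gives $\int_0^{\tau_x\wedge T}\pi^2\sigma^2dt\ge\underline a\int_0^xu^2$ for $\nu$-almost every $x$. Also $1-\pi_{\tau_x}\gamma_{\tau_x}\le1+u(x)$ when $\tau_x\in\Sigma$. Since $u$ is a control for \eqref{Phi}, Lemma \ref{lem:Phi} yields the pathwise bound
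\[
R^\pi(\nu')\le C\bar\chi M^*\,\Phi(\nu',\delta;1,c\underline a/\kappa)\le C\bar\chi M^*\,\Phi(\nu',\delta).\qedhere
\]
\end{proof}

Let $\nu^r$ denote the restriction of $\nu$ to the window $]l-r,l+r[$.

\begin{Thm}\label{thm:main}
Under Assumptions \ref{ass:jacod} and \ref{ass:reg}, there is a constant $C$, and for every $\eta>0$ there is $r>0$, with the following property. For every probability measure $\nu$ carried by $I$ and every $\delta\in[0,\infty]$ such that $\Phi(\nu,\delta)<\infty$,
\begin{equation}\label{main}
\big|v(\nu,\delta)-w(Q(\nu,\delta);O,\delta)\big|\le\eta\,\Phi(\nu,\delta)+C\,\Phi(\nu-\nu^r,\delta).
\end{equation}
Here $O$ is any Borel set that agrees with $\{h>0\}$ Lebesgue-almost everywhere on $]0,l-r]$.

If $\PP(\Lambda_T>l)>0$, then moreover $w(Q(\nu,\delta);O,\delta)\ge c\,\Phi(\nu,\delta)$, with $c>0$ independent of $\nu$, $\delta$ and $O$. In this case
\[
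\frac{v(\nu_n,\delta_n)}{w(Q(\nu_n,\delta_n);\{h_n>0\},\delta_n)}\longrightarrow1
\]
for every sequence of such pairs satisfying
\begin{equation}\label{tail}
\Phi(\nu_n-\nu_n^r,\delta_n)=o\big(\Phi(\nu_n,\delta_n)\big)\quad\text{for all }r>0.
\end{equation}
\end{Thm}

\begin{Rem}
The quantity $\Phi(\nu,\delta)$ is finite whenever $\delta<\infty$, and also when $\nu$ has a density in $L^q$. Condition \eqref{tail} holds as soon as the supports of the $\nu_n$ shrink to $l$, whatever the shape of the $\nu_n$ and whatever the $\delta_n$.
\end{Rem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bound on $w$ follows from the choice $\pi=0$ and Lemma \ref{lem:Phi}, with
\[
c=\E\big[\1_{\tau_l\le T}K_{\tau_l}\gamma_{\tau_l}^p(1\vee a_{\tau_l})^{-p/2}\big].
\]
The convergence of the ratio is then a consequence of \eqref{main}, which we now prove.

Fix $\eta\in\,]0,1/4]$, take $r$ with $[l-r,l+r]\subset I$, and write $\Phi=\Phi(\nu,\delta)$. The symbol $o(1)$ denotes quantities which, for fixed $\eta$, tend to $0$ with $r$, uniformly in $\nu$, $\delta$, $O$ and the strategy. We call \emph{negligible} any error bounded by $(C\eta+o(1))\Phi$.

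By Lemma \ref{lem:mom}, subadditivity and \eqref{Qbound}, replacing $\nu$ by $\nu^r$ in $R^\pi(\nu)$ and in $Q(\nu,\delta)$ changes each of the two values by at most $C\Phi(\nu-\nu^r,\delta)$. It is therefore enough to show that
\[
v^r:=\sup_{\pi\in\A(\nu,\delta)}\E[R^\pi(\nu^r)]\qquad\text{and}\qquad w^r:=w(Q(\nu^r,\delta);O,\delta)
\]
differ by a negligible amount. Indeed, we can then choose first $\eta$ and next $r$ small. Both values vanish if $\nu^r=0$, so we assume $\nu^r\ne0$.

\emph{Step 1: freezing the coefficients.} Put $\rho=\tau_{l-r}\wedge T$. Since $\nu^r\neq0$, we have $\rho\le\zeta_n$ for large $n$. Let $\rho'$ be the minimum of $\tau_{l+r}\wedge T$ and the first time $t\ge\rho$ at which one of
\[
|\log(K_t/K_\rho)|,\qquad|\log(\gamma_t/\gamma_\rho)|,\qquad|\log(a_t/a_\rho)|,\qquad\Big(\int_\rho^t\theta^2ds\Big)^{1/2}
\]
reaches $\eta$. Define the events
\[
\Omega_0=\Big\{\Lambda_T<l-r,\ \sup_{|x-l|<r}\Big|\log\frac{D(x)}{D(l)}\Big|\le\eta\Big\},\qquad
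\Omega_1=\{\rho'=\tau_{l+r}\},\qquad\Omega_2=(\Omega_0\cup\Omega_1)^c.
\]
Almost every $\omega$ with $\Lambda_T<l$ lies in $\Omega_0$ for small $r$. Almost every $\omega$ with $\Lambda_T>l$ lies in $\Omega_1$ for small $r$, because $\tau_{l\pm r}\to\tau_l$. Hence $\PP(\Omega_2)=o(1)$.

Introduce the $\F_\rho$-measurable reward
\[
Q^\circ=\1_{\Lambda_T<l-r}D(l)|\nu^r|+\1_{\Lambda_T\ge l-r}K_\rho\Phi(\nu^r,\delta;\gamma_\rho,a_\rho)\le C\bar\chi\Phi,
\]
and let $w^\circ=\sup_\pi\E[Q^\circ(X_\rho^\pi)^p]$. This supremum is the same over $\A(\nu,\delta)$ and over the class in \eqref{w}. To pass from one class to the other, set $\pi=0$ after $\rho$ and on a $dt\,d\PP$-null predictable set, which leaves $X^\pi_\rho$ unchanged.

We shall compare $w^r$ and $v^r$ with $w^\circ$, using two consequences of Lemma \ref{lem:mom}. First, $w^\circ$, $w^r$ and $v^r$ are at most $C\Phi$, so factors $e^{\pm C\eta}$ produce negligible errors. Second, all the payoffs involved have $L^\beta$ norm at most $C\Phi$, so their expectations on $\Omega_2$ are negligible.

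For a strategy $\pi$, write $X=X^\pi$ and $M=\mathcal E(p\int\1_{]\rho,\rho']}\pi\sigma\,dW)$. For $x>l-r$ such that $\tau_x\le\rho'$ and $X_{\tau_x}>0$, put
\[
P(x)=\frac{X_{\tau_x}^p}{X_\rho^pM_{\tau_x}}=\exp\int_\rho^{\tau_x}(p\pi\sigma\theta-\kappa\pi^2\sigma^2)dt.
\]
We have $|p\pi\sigma\theta|\le\eta\kappa\pi^2\sigma^2+p^2\theta^2/(4\kappa\eta)$ and $\int_\rho^{\rho'}\theta^2dt\le\eta^2$. After the change of variable $y=\Lambda_t$, this gives
\begin{equation}\label{freeze}
e^{-C\eta}\exp\Big(-\kappa e^{3\eta}a_\rho\int_{l-r}^x\pi_{\tau_y}^2dy\Big)\le P(x)\le
e^{C\eta}\exp\Big(-\kappa e^{-3\eta}a_\rho\int_{l-r}^x\pi_{\tau_y}^2dy\Big).
\end{equation}

\emph{Step 2: $w^r-w^\circ$ is negligible.} On $\Omega_0\cup\Omega_1$, Lemma \ref{lem:Phi} shows that $Q(\nu^r,\delta)/Q^\circ$ lies in $[e^{-C\eta},e^{C\eta}]$. Strategies that vanish after $\rho$ therefore give $w^r\ge w^\circ$ up to a negligible error. Conversely, for any strategy in \eqref{w}, inequality \eqref{freeze} gives
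\[
X_{\tau_l\wedge T}^p\le e^{C\eta}X_\rho^pM_{\tau_l\wedge T}\quad\text{on }\Omega_0\cup\Omega_1.
\]
Since $\E[M_{\tau_l\wedge T}\mid\F_\rho]\le1$, the reverse inequality follows.

\emph{Step 3: upper bound on $v^r$.} For $\pi\in\A(\nu,\delta)$, define the adapted increasing process
\[
\Gamma_t=\int\1_{\tau_x\le t\wedge\rho'}\,K_{\tau_x}(1-\pi_{\tau_x}\gamma_{\tau_x})^pP(x)\,\nu^r(dx).
\]
Then
\begin{equation}\label{rep}
R^\pi(\nu^r)\ge X_\rho^p\int M\,d\Gamma,\qquad\text{with equality on }\Omega_1.
\end{equation}
On $\{\Lambda_T<l-r\}$ we have $\Gamma=0$. On the complement, use the negative part of $x\mapsto\pi_{\tau_x}$, restricted to $\tau_x\in\,]\rho,\rho']\cap\Sigma$, as a control in \eqref{Phi}. By \eqref{freeze} and Lemma \ref{lem:Phi}, we obtain the pathwise bound
\[
\Gamma_T\le\1_{\Lambda_T\ge l-r}\,e^{C\eta}K_\rho\Phi(\nu^r,\delta;e^\eta\gamma_\rho,e^{-3\eta}a_\rho)
\le\1_{\Lambda_T\ge l-r}\,e^{C\eta}Q^\circ=:\bar\Gamma.
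\]
The variable $\bar\Gamma$ is $\F_\rho$-measurable. On each $[\rho,\zeta_n]$, integration by parts shows that
\[
M(\bar\Gamma-\Gamma)+\int M\,d\Gamma=\bar\Gamma+\int(\bar\Gamma-\Gamma_-)dM
\]
is a nonnegative local martingale. Letting $n\to\infty$, we get $\E[\int M\,d\Gamma\mid\F_\rho]\le\bar\Gamma$. On $\Omega_0$ we have directly
\begin{equation}\label{nodef}
e^{-\eta}Q^\circ X_\rho^p\le R^\pi(\nu^r)\le e^\eta Q^\circ X_\rho^p.
\end{equation}
With \eqref{rep}, this yields $\E[R^\pi(\nu^r)\1_{\Omega_0\cup\Omega_1}]\le e^{C\eta}w^\circ$. So $v^r\le w^\circ$ up to a negligible error.

\emph{Step 4: lower bound on $v^r$.} For each pair $(g,a)$ in the countable grid $e^{\eta\mathbb Z}\times e^{\eta\mathbb Z}$, choose a control $u_{g,a}$ for $\nu^r$ as in part 2 of Lemma \ref{lem:Phi}. We may take it to vanish outside the window. On $\{\Lambda_T\ge l-r\}$, let $g^*$ be the largest grid value not exceeding $e^{-\eta}\gamma_\rho$, and let $a^*$ be the smallest grid value not less than $e^{3\eta}a_\rho$. Both are $\F_\rho$-measurable.

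Keep an arbitrary admissible strategy on $[0,\rho]$, and continue it by
\[
\pi_t=-u_{g^*,a^*}(\Lambda_t)\ \text{ on }]\rho,\rho'],\qquad\pi_t=0\ \text{ after }\rho'.
\]
The result is in $\A(\nu,\delta)$. By \eqref{freeze} and Lemma \ref{lem:Phi}, on $\Omega_1$,
\[
\Gamma_T\ge e^{-C\eta}(1-2\eta)K_\rho\Phi(\nu^r,\delta;g^*,a^*)\ge e^{-C\eta}Q^\circ.
\]
Moreover $\int_\rho^{\rho'}\pi^2\sigma^2dt\le\kappa^{-1}\log(1/\eta)$. Thus $M$ is a martingale and $\E[M_T^2\mid\F_\rho]\le\eta^{-p^2/\kappa}$, a bound that depends on neither $\nu$ nor $\delta$. On $\{\Lambda_T\ge l-r\}$, the Cauchy--Schwarz inequality gives
\[
\E\Big[\int M\,d\Gamma\Bigm|\F_\rho\Big]=\E[M_T\Gamma_T\mid\F_\rho]
\ge e^{-C\eta}Q^\circ\Big(1-\eta^{-p^2/(2\kappa)}\PP(\Omega_2\mid\F_\rho)^{1/2}\Big).
\]
Multiply by $X_\rho^p$ and take expectations. The last term is negligible, because $\|Q^\circ X_\rho^p\|_\beta\le C\Phi$ and $\PP(\Omega_2\mid\F_\rho)^{1/2}$ tends to $0$ in every $L^s$ with $s<\infty$. Adding the contribution \eqref{nodef} of $\Omega_0$ and using \eqref{rep}, we find
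\[
v^r\ge e^{-C\eta}\E[Q^\circ X_\rho^p]-o(1)\Phi.
\]
Taking the supremum over the strategies used on $[0,\rho]$ completes the proof.
\end{proof}

\subsection{Small additive noise}

Suppose that $L$ has a bounded density $f_L$, continuous and positive at $l$, and extend it by zero to $\R$. Let $G=L-\varepsilon\mathsf n$, where $\mathsf n$ is independent of $(W,L)$ and has a density $\varphi\in L^q(\R)$. Given $G=l$, the law $\nu_\varepsilon$ of $L$ has the density
\[
h_\varepsilon(x)=\frac{f_L(x)}{c_\varepsilon}\,\varphi_\varepsilon(x),\qquad
\varphi_\varepsilon(x)=\frac1\varepsilon\varphi\Big(\frac{x-l}\varepsilon\Big),\qquad
c_\varepsilon=\int f_L\varphi_\varepsilon\longrightarrow f_L(l).
\]
We consider two cases.
\begin{itemize}
\item[(a)] The density $\varphi$ has compact support. We then put $O=\emptyset$.
\item[(b)] One has $\varphi>0$ on $\R$, $f_L>0$ on $]0,\infty[$, and $I=\,]0,\infty[$. We then put $O=\,]0,\infty[$.
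\end{itemize}

\begin{Thm}\label{thm:noise}
Let Assumptions \ref{ass:jacod} and \ref{ass:reg} hold. In case (a) or (b), as $\varepsilon\to0$:
\begin{enumerate}
\item If $\delta<\infty$ is fixed, then $v(\nu_\varepsilon,\delta)\to w(Q(\e_l,\delta);O,\delta)$. In case (a) the limit is $v(\e_l,\delta)$.
\item If $\delta_\varepsilon\to\infty$ and $\delta_\varepsilon\sqrt\varepsilon\to0$, then
\[
\delta_\varepsilon^{-p}\,v(\nu_\varepsilon,\delta_\varepsilon)\longrightarrow w\big(\1_{\tau_l\le T}K_{\tau_l}\gamma_{\tau_l}^p;\,O,\infty\big).
\]
\item If $\delta_\varepsilon\sqrt\varepsilon\to k\in\,]0,\infty]$, which includes $\delta_\varepsilon\equiv\infty$, then
\[
\varepsilon^{p/2}\,v(\nu_\varepsilon,\delta_\varepsilon)\longrightarrow w\big(\1_{\tau_l\le T}K_{\tau_l}\gamma_{\tau_l}^p\Psi(\varphi,k;a_{\tau_l});\,O,\infty\big).
\]
In case (a) with $k=\infty$, this limit equals
\begin{equation}\label{const}
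\frac{\|\varphi\|_q}{(1-p)^{p/2}}\;
\E\Big[\1_{\tau_l\le T}\big(K_{\tau_l}\gamma_{\tau_l}^pa_{\tau_l}^{-p/2}\big)^{\frac1{1-p}}(Z^0_{\tau_l})^{-\frac p{1-p}}\Big]^{1-p}.
\end{equation}
\end{enumerate}
All the limits are finite, and they are positive if $\PP(\Lambda_T>l)>0$.
\end{Thm}

\begin{proof}
Put $\delta_\varepsilon=\delta$ in regime 1. Let $s_\varepsilon$ be $1$, $\delta_\varepsilon^p$ and $\varepsilon^{-p/2}$ in the three regimes respectively. We first compute the limit of $\Phi(\nu_\varepsilon,\delta_\varepsilon;g,a)/s_\varepsilon$ and check that
\begin{equation}\label{tail2}
\Phi(\nu_\varepsilon-\nu_\varepsilon^r,\delta_\varepsilon)=o(s_\varepsilon)\quad\text{for all }r>0.
\end{equation}

In regimes 1 and 2, the control $u=\delta_\varepsilon\1_{|x-l|\le j\varepsilon}$ gives
\[
1\ge\frac{\Phi(\nu_\varepsilon,\delta_\varepsilon;g,a)}{(1+g\delta_\varepsilon)^p}
\ge e^{-2\kappa aj\varepsilon\delta_\varepsilon^2}\,\nu_\varepsilon(|x-l|\le j\varepsilon)\longrightarrow\int_{-j}^j\varphi.
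\]
As $j$ is arbitrary, the ratio tends to $1$. The left side of \eqref{tail2} is at most $(1+\delta_\varepsilon)^p\nu_\varepsilon(|x-l|\ge r)=o(s_\varepsilon)$.

In regime 3, the substitution $u(x)=\varepsilon^{-1/2}\tilde u((x-l)/\varepsilon)$ gives
\[
\Psi(\varphi_\varepsilon,\delta_\varepsilon;a)=\varepsilon^{-p/2}\Psi(\varphi,\delta_\varepsilon\sqrt\varepsilon;a).
\]
By dominated convergence,
\[
\varepsilon^{p/2}\|h_\varepsilon-\varphi_\varepsilon\|_q=\big\|(f_L(l+\varepsilon\,\cdot)/c_\varepsilon-1)\varphi\big\|_q\to0,\qquad
\varepsilon^{p/2}\|h_\varepsilon\1_{|x-l|\ge r}\|_q\to0.
\]
Lemma \ref{lem:Psi} and \eqref{PhiPsi} now show that $\Phi(\nu_\varepsilon,\delta_\varepsilon;g,a)/s_\varepsilon\to g^p\Psi(\varphi,k;a)$. In the same way, the left side of \eqref{tail2} is at most $1+C\|h_\varepsilon\1_{|x-l|\ge r}\|_q=o(s_\varepsilon)$.

For small $\varepsilon$, the law $\nu_\varepsilon$ is carried by $I$ and the set $O$ is allowed in Theorem \ref{thm:main}. Hence, in all three regimes,
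\[
v(\nu_\varepsilon,\delta_\varepsilon)/s_\varepsilon-w\big(Q(\nu_\varepsilon,\delta_\varepsilon)/s_\varepsilon;O,\delta_\varepsilon\big)\longrightarrow0.
\]
The variables $Q(\nu_\varepsilon,\delta_\varepsilon)/s_\varepsilon$ converge a.s.\ to the rewards in the statement, and by \eqref{Qbound} they converge in $L^m$. By Lemma \ref{lem:mom}, $w$ is Lipschitz in $Q\in L^m$, uniformly in $\delta$. Also $w(Q;O,\delta)\uparrow w(Q;O,\infty)$ as $\delta\uparrow\infty$: the wealth of $\pi\vee(-\delta)$ converges in probability to that of $\pi$, and Fatou's lemma applies. This proves the three limits and their finiteness. Positivity follows by taking $\pi=0$.

Finally, for an $\F_{\tau_l\wedge T}$-measurable $Q\ge0$ in $L^m$,
\[
w(Q;\emptyset,\infty)=\E\big[Q^{\frac1{1-p}}(Z^0_{\tau_l\wedge T})^{-\frac p{1-p}}\big]^{1-p}.
\]
The right side is finite because $Z^0_{\tau_l\wedge T}$ has negative moments of all orders. The identity follows from the argument of Proposition \ref{pro:red}, applied to $Q+1/n$, on letting $n\to\infty$. With Lemma \ref{lem:Psi}, it gives \eqref{const}.
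\end{proof}

\section{Explicit illustrations}

We use the market of \cite[Section 5]{HJ}. The parameters $\mu,\sigma,\gamma,\lambda$ are constant, $\mu^1(s)=\mu s/T$ and $\sigma^1(s)=\sigma(2-s/T)$. The barrier is exponential and independent of $W$. Then $D=1$ and
\[
K_t=\exp\Big(\frac p{2(1-p)}\theta^1(t)^2(T-t)\Big).
\]
Assumption \ref{ass:reg} holds with $I=\,]0,\infty[$ for any $l<\lambda T$, and we fix such a level.

\medskip\noindent$\bullet$ {\it Uniform noise: the transition in closed form}

\begin{Pro}
Let $\varphi=\1_{[0,1]}$, $0<k<\infty$ and $z=\kappa ak^2$. Then $\Psi(\varphi,k;a)=k^p\mathcal R(z)$, where
\[
\mathcal R(z)=
\begin{cases}
\dfrac{1-e^{-z}}z,& z\le\log q,\\[3mm]
\Big(\dfrac p{2z}\Big)^{p/2}\Big(1-\dfrac{\log q-p/2}z\Big)^{1-p/2},& z\ge\log q.
\end{cases}
\]
\end{Pro}

\begin{proof}
By scaling, $zk^{-p}\Psi$ is the supremum of $\int_0^zu^p\exp(-\int_0^xu^2)dx$ over $0\le u\le1$. Define
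\[
y(s)=1-e^{-s}\ \text{ for }s\le\log q,\qquad
y(s)=(p/2)^{p/2}(s-\log q+p/2)^{1-p/2}\ \text{ for }s\ge\log q.
\]
Both expressions equal $p/2$ at $s=\log q$. Direct differentiation shows that $y'=\max_{0\le u\le1}(u^p-u^2y)$, with maximizer $1\wedge(p/(2y))^{1/(2-p)}$. So for every control,
\[
\frac d{dx}\Big[e^{-\int_0^xu^2}y(z-x)\Big]\le-u(x)^pe^{-\int_0^xu^2},
\]
with equality when $u(x)$ is the maximizer associated with $y(z-x)$. Since $y(0)=0$, the supremum is $y(z)=z\mathcal R(z)$.
\end{proof}

When $\delta\sqrt\varepsilon\to k$, we thus have $\bar\delta/\delta\to\mathcal R(z)^{1/p}$. The parameter $z$ is the limit of $\kappa\sigma^2\delta^2\Delta$, where $\Delta=\varepsilon/\lambda$ is the duration of the window. For $z\le\log q$, the optimal control in the limiting problem stays at the regulatory bound throughout the window. For larger $z$ it increases gradually, and it sits at the bound only during the last fraction $(\log q)/z$ of the window. With $p=0.8$, the limiting ratio $\bar\delta/\delta$ is about $0.94$, $0.58$ and $0.20$ for $z=0.1$, $1$ and $10$. Without regulation, Lemma \ref{lem:Psi} gives
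\[
\bar\delta\sim\frac1{\sigma\sqrt{(1-p)\Delta}}\qquad\text{as }\Delta\to0.
\]

\medskip\noindent$\bullet$ {\it Gaussian noise: a loss that does not vanish}

Under Gaussian noise, default is possible at every date, and the insider must always keep $\pi\gamma<1$. This constraint survives in the limit. A related persistence of an admissibility constraint, under perturbations of the market, was found by Weston \cite{W}.

Here $\tau_l=l/\lambda$ and $Q=Q(\e_l,\delta)$ are deterministic. The factorization
\[
(X^\pi)^p=\mathcal E\Big(p\int\pi\sigma\,dW\Big)\exp\int(p\mu\pi-\kappa\sigma^2\pi^2)dt
\]
shows that $w(Q;O,\delta)=Q\exp(\tau_l\sup_\pi(p\mu\pi-\kappa\sigma^2\pi^2))$. The supremum is over $[-\delta,\infty[$ if $O=\emptyset$, and over $[-\delta,1/\gamma[$ if $O=\,]0,\infty[$. Let $\pi_M=\mu/((1-p)\sigma^2)$ be the Merton proportion. For every finite $\delta$, Theorem \ref{thm:noise} gives
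\[
\lim_{\varepsilon\to0}\frac{v(\nu_\varepsilon,\delta)}{v(\e_l,\delta)}
=\exp\Big(-\kappa\sigma^2\tau_l\big((\pi_M-1/\gamma)^+\big)^2\Big).
\]
For the values $\mu=0.03$, $\sigma=0.2$, $p=0.8$ and $\gamma=0.5$ used in \cite{HJ}, we have $\pi_M=3.75>2=1/\gamma$, so the limit is strictly less than $1$. In this market the value of exact information is recovered from bounded noise, but not from Gaussian noise.

\end{document}
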